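\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Rmaj}{R^{maj}_\infty}

\title{Reconstruction thresholds in sparsely observed\\ random recursive {\sc dags}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a uniform random recursive $k$-{\sc dag}, each new vertex takes the majority of noisy copies of the bits of $k$ random earlier vertices. A statistician knows the graph, sees the bits of only $n^\gamma$ late vertices, and may use any rule to estimate the majority bit of the roots. For every odd $k\ge3$ and every noise level in $(0,1/2)$, we find the exponent $\gamma$ at which reconstruction becomes possible and the exponent at which the error tends to zero. Both are determined by the slope $\kappa$ of the noisy majority map at its stable fixed point. The error vanishes above $1-\kappa^2/k$ and not below. Below $\min\{2(1-\kappa),1-\kappa^2/k\}$, no rule beats a coin toss if the noise is high, and the majority vote is asymptotically optimal among all rules if the noise is low.
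\end{abstract}

\section{Introduction}

A bit is placed at the origin of a network and is passed on, with errors, to later vertices. The reconstruction problem asks whether it can be guessed from bits far from the origin. On trees the answer is classical. Evans, Kenyon, Peres, and Schulman \cite{EKPS} showed that, with flip probability $p$, the threshold is reached when $(1-2p)^2$ times the branching number equals one. This threshold, which goes back to Kesten and Stigum \cite{KS}, is where a linear estimate begins to work.

Much less is known when vertices have several parents and combine their bits by a nonlinear rule. The underlying graph then has cycles, and the recursion for posterior probabilities that is used on trees is lost. The available impossibility results come from couplings (Makur, Mossel, and Polyanskiy \cite{MMP}) or from adding up information over paths (Evans and Schulman \cite{ES}, Polyanskiy and Wu \cite{PW}).

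Briend, Devroye, and Lugosi \cite{BDL} introduced a natural model of this kind, the random recursive $k$-{\sc dag} with noisy majority updates. They determined when the majority of all bits beats random guessing. They asked about the optimal probability of error, and about rules that use the structure of the graph. We take up these questions in the classical form of the problem, in which the graph is known and bits are seen only far from the origin. We obtain the phase diagram for arbitrary sets of observed vertices. As on trees, linearization gives the exact thresholds, but here there are two of them.

Section \ref{sec:model} describes the model and Section \ref{sec:results} states the main theorem. Section \ref{sec:exponents} explains the two exponents. In Section \ref{sec:decay} we bound the total information that the observation carries about the early vertices. Section \ref{sec:majority} turns this into sharp lower bounds on the error. Section \ref{sec:recovery} constructs a rule that recovers all root bits. The paper ends with open questions and an appendix with four auxiliary proofs.

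\subsection{The model}\label{sec:model}

Fix an odd integer $k\ge3$ and $p\in(0,1/2)$. Vertex $v$ has a color $X_v\in\{-1,1\}$, where $1$ stands for red. The roots are $1,\dots,k$. Fix an integer $\ell\in(k/2,k]$ and let $\sigma$ be a uniform random sign. A uniformly chosen set of $\ell$ roots gets color $\sigma$, and the other roots get color $-\sigma$.

Each vertex $v>k$ draws a list $\pi_v=(\pi_{v,1},\dots,\pi_{v,k})$ of parents, independently and uniformly from $[v-1]$. It reads their colors, each reading being flipped independently with probability $p$, and adopts the majority of the $k$ readings.

The statistician sees the lists $(\pi_v)_{k<v\le n}$ and the colors on a set $S=S_n\subset[n]$. Let $R^*(n,p)$ be the smallest probability of error in guessing $\sigma$, over all rules. We measure the size of $S$ by the sums
\[
Z_c(S)=\sum_{v\in S}v^{-c}~.
\]
We say that $(S_n)$ has \emph{dimension} $\gamma$ if $\min S_n\to\infty$, $Z_c(S_n)\to\infty$ for $c<\gamma$, and $Z_c(S_n)\to0$ for $c>\gamma$. For $0<\gamma<1$, the $\lfloor n^\gamma\rfloor$ youngest vertices have dimension $\gamma$. So does a uniform random sample of that size. (The limits then hold in probability, which suffices, by passing to subsequences.) The younger half of the vertices has dimension one.

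\subsection{Related results and our contribution}\label{sec:results}

Let $a_t=t^{-1}\sum_{v\le t}X_v$. The conditional mean of $X_{t+1}$ given the past is $\Phi(a_t)$, where
\[
\Phi(a)=2\,\PROB\left\{\mathrm{Bin}\left(k,\tfrac{1+(1-2p)a}{2}\right)>\tfrac k2\right\}-1~.
\]
With $\alpha_k=k2^{1-k}\binom{k-1}{(k-1)/2}$ and $\lambda=(1-2p)\alpha_k$, one has
\[
\Phi'(a)=\lambda\left(1-(1-2p)^2a^2\right)^{(k-1)/2}~.
\]
Let $a_*\in[0,1)$ be the largest fixed point of $\Phi$. It is positive exactly when $\lambda>1$, which is the low-rate-of-mutation regime of \cite{BDL}. Let $T$ be the first time at which $a_t=0$. By symmetry after a tie, the majority of all $n$ colors errs with probability $\PROB\{T\le n\}/2$. This tends to $\Rmaj:=\PROB\{T<\infty\}/2$. We use the following two facts from \cite[Theorem 1]{BDL}.
\begin{enumerate}[label=(\alph*)]
\item Almost surely, $a_t$ converges to a limit $a_\infty\in\{-a_*,a_*\}$.
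\item $\Rmaj<1/2$ if and only if $\lambda>1/2$.
\end{enumerate}
Define
\[
\kappa=\Phi'(a_*)~,\qquad \gamma_1=2(1-\kappa)~,\qquad \gamma_2=1-\frac{\kappa^2}{k}~.
\]
Since $\Phi$ is increasing and strictly concave on $[0,1]$, we have $0<\kappa\le\min(\lambda,1)$, and $\kappa=1$ only if $\lambda=1$.

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
Let $k\ge3$ be odd, let $0<p<1/2$, and let $(S_n)$ have dimension $\gamma\in(0,1]$.
\begin{enumerate}[label=(\roman*)]
\item If $\gamma<\min(\gamma_1,\gamma_2)$, then
\[
\lim_{n\to\infty}R^*(n,p)=\begin{cases}1/2&\text{if }\lambda<1,\\ \Rmaj&\text{if }\lambda>1.\end{cases}
\]
The majority vote over $S_n$ attains this limit.
\item If $\gamma_1<\gamma<\gamma_2$, then
\[
0<\liminf_{n\to\infty}R^*(n,p)\le\limsup_{n\to\infty}R^*(n,p)\le\Rmaj<\frac12~.
\]
\item If $\gamma>\gamma_2$, then $R^*(n,p)\to0$. With probability tending to one, the colors of all $k$ roots are recovered by weighted majority votes computed in $O(n)$ arithmetic operations.
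\end{enumerate}
\end{theorem}
\end{tcolorbox}

Thus the threshold for beating random guessing is $\min(\gamma_1,\gamma_2)$ if $\lambda\le1$ and zero if $\lambda>1$. The threshold for vanishing error is always $\gamma_2$. The intermediate regime (ii) exists if and only if $\kappa>k-\sqrt{k^2-k}$. For $k=3$,
\[
(\gamma_1,\gamma_2)=\begin{cases}\left(2-12p,\ 1-12p^2\right)&\text{if }p\le1/6,\\[2pt] \left(6p-1,\ 1-\tfrac34(1-2p)^2\right)&\text{if }p\ge1/6.\end{cases}
\]
The exponent $\gamma_2$ is not monotone in $p$. It tends to one as $p\to0$ and is smallest at $\lambda=1$. So more noise can make exact recovery possible.

In \cite{BDL} the graph is shown without labels or orientations. Our lower bounds hold a fortiori in that setting. Since the majority vote ignores the graph, so does all of (i), and so does all of (ii) when $S_n$ consists of the youngest vertices. The rule in (iii) does use the labels.

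The closest earlier impossibility results are those of \cite{MMP}, for layered random {\sc dags}, and of \cite{ES,PW}, for general noisy networks. In the present model their methods give $R^*\to1/2$ for $\gamma<1-\lambda$ and for $\gamma<1-k(1-2p)^2$, respectively. Neither is sharp for any $\lambda\in(0,1)$. For example, if $k=3$ and $p=1/4$, both stop at $1/4$, whereas $\gamma_1=1/2$ and $\gamma_2=13/16$.

Random recursive trees, with all vertices or all leaves observed, were studied by Addario-Berry, Devroye, Lugosi, and Velona \cite{ADLV}. Their analysis of the majority rule was extended in \cite{AHS,KSW}. Janson and Mossel \cite{JM} proved that, on trees, linearization is exact when the observations are very noisy, and Theorem \ref{thm:main} is in that spirit. Exact thresholds for some hypertrees were recently found by Gu \cite{Gu}.

Our proofs borrow three ideas. Hypercontractivity \cite{AG} is used to show that a short message says little about a random graph unknown to the sender, as in Gavinsky, Kempe, Kerenidis, Raz, and de Wolf \cite{GKKRW}. Vertices that ignore their parents serve as a source of independent bits, as in the information percolation of Lubetzky and Sly \cite{LS}. The rule in (iii) sums centered edge weights along paths, as Mossel, Neeman, and Sly \cite{MNS} do for block models.

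\section{The two exponents}\label{sec:exponents}

Throughout, $C$ and $\eta$ are positive constants that may change from line to line. They depend on $k$, $p$ and auxiliary parameters, but never on $n$ or $S$. We write $a(x)$ for the average of a coloring $x$, and set
\[
\theta=\kappa/k~,\qquad \mu=k\theta^2=1-\gamma_2\le1/3~,\qquad \cN_\delta=\{a:\ \left||a|-a_*\right|\le\delta\}~.
\]
Let $\varphi(x_1,\dots,x_k)$ be the expected color of a vertex whose parents have colors $x_1,\dots,x_k$. This function is symmetric and nondecreasing. Whatever the parents, each color has probability at least $c_0:=p^k$. If $\xi_1,\dots,\xi_k$ are independent signs of mean $a$, then $\E\varphi(\xi)=\Phi(a)$ and, by multilinearity,
\begin{equation}\label{eq:linear}
\E[\varphi(\xi)\mid\xi_1]=\Phi(a)+\frac{\Phi'(a)}{k}(\xi_1-a)~.
\end{equation}

Informally, an early perturbation shifts the mean of $X_v$ by about $v^{\kappa-1}$, and counting colors detects this when $Z_{\gamma_1}(S)$ is large. On the other hand, \eqref{eq:linear} says that an edge carries correlation $\theta$. The squared correlations of the paths from a root to $v$ add up to about $v^{\mu-1}$, which leads to $Z_{\gamma_2}(S)$.

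We need the following standard form of the differential equation method (see \cite{Wormald} and the Appendix).

\begin{lemma}\label{lem:ode}
Let $F$ be a polynomial vector field whose flow preserves a compact convex set. Let $(\omega_t)$ be an adapted process in this set with
\[
\omega_{t+1}-\omega_t=\frac{F(\omega_t)+\xi_{t+1}+O(t^{-1/2})}{t+1}~,
\]
where the $\xi_t$ are uniformly bounded martingale differences. For all $K>1$ and $\epsilon>0$ there is $\eta>0$ such that the following holds for large $s$. Given the past at time $s$, with probability at least $1-e^{-\eta s}$, for all $t\in[s,Ks]$, $\omega_t$ is within $\epsilon$ of the point reached by the flow from $\omega_s$ in time $\log(t/s)$.
\end{lemma}

Suppose that $\kappa<1$, $F(a)=\Phi(a)-a$, and $\delta$ is small. On $\cN_\delta$ the flow moves monotonically towards $\pm a_*$, and it maps $\cN_\delta$ into $\cN_{\delta/2}$ in a bounded time $\log K_0$. Applying the lemma from time $\max(s,\lfloor t/K_0\rfloor)$, we get, for large $s$ and $\omega_s\in\cN_{\delta/2}$,
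\begin{equation}\label{eq:stable}
\PROB\{\text{the first exit from $\cN_\delta$ after time $s$ occurs at time $t$}\}\le e^{-\eta t}~.
\end{equation}

The next lemma, valid for all $\kappa$, is the source of the exponent $\gamma_2$. Start from a coloring $x$ of $[s]$ and grow two colorings $X,X'$ on the same random graph, with independent flips.

\begin{lemma}\label{lem:two}
Let $0<c<\gamma_2$ and $\beta=(1-a_*)/4$. There are an integer $K\ge2$ and $\delta,\eta>0$ such that, if $s$ is large and $a(x)\in\cN_\delta$, the following holds with probability at least $1-e^{-\eta s}$. Under the empirical distribution of $(X_v,X'_v)_{v\le Ks}$, both marginals give each color mass at least $\beta$, and the correlation coefficient is at most $\beta K^{-c}/4$ in absolute value.
\end{lemma}

\begin{proof}
The empirical distribution satisfies the hypotheses of Lemma \ref{lem:ode}. Consider the flow started from two equal signs of mean $\pm a_*$. Both means stay constant. Expand $\varphi$ in the orthonormal Fourier basis of the product measure with this mean, and let $(1-a_*^2)\mu_j$ be the sum of the squared coefficients of degree $j$. The correlation coefficient satisfies
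\[
\dot\rho=\sum_{j=1}^k\mu_j\rho^j-\rho~,\qquad\rho(0)=1~.
\]
By \eqref{eq:linear}, $\mu_1=\mu$. Since $|\varphi|<1$, we have $\sum_j\mu_j<1$, so $\rho$ is positive and decays exponentially. Integrating $\dot\rho/\rho\le\mu-1+\rho$ gives $\rho(\log K)\le CK^{-\gamma_2}$. Choose $K$ so that this is at most $\beta K^{-c}/8$. The claim follows from Lemma \ref{lem:ode} and the continuity of the flow in its starting point.
\end{proof}

\section{Decay of information}\label{sec:decay}

Let $Y_t$ be the part of the observation that comes after time $t$:
\[
Y_t=\left((\pi_v)_{t<v\le n},\ (X_v)_{v\in S,\,v>t}\right)~.
\]
Write $P_t(y|x)$ for its law given $X_{[t]}=x$. Given $X_{[t]}$, it is independent of the earlier parent lists. A permutation $\varsigma$ of $[t]$ acts on $x$, and it acts on $y$ by renaming the parents that lie in $[t]$. Since parents are uniform,
\begin{equation}\label{eq:sym}
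P_t(\varsigma y|\varsigma x)=P_t(y|x)~.
\end{equation}
Let $u_t$ be the exchangeable law on $\{-1,1\}^t$ under which the number of red vertices is uniform on $\{0,\dots,t\}$. Every exchangeable law is at most $(t+1)u_t$. Define
\[
Q_t(y)=\sum_xu_t(x)P_t(y|x)~,\qquad \imath_t(x,y)=\log\frac{P_t(y|x)}{Q_t(y)}\le\log\left((t+1)2^t\right)~,
\]
and abbreviate $\imath_t=\imath_t(X_{[t]},Y_t)$. For fixed $S$, this variable does not change if $n$ is increased, and it is zero for $t\ge\max S$.

We show that going back from time $Ks$ to time $s$ multiplies $\imath$ by at most $K^{-c}$, up to small additive terms. The tool is the following hypercontractive inequality, proved in the Appendix.

\begin{lemma}\label{lem:hyper}
Let $(\xi_i,\xi'_i)_{i\le t}$ be i.i.d.\ pairs of signs. Suppose that both marginals give each sign mass at least $\beta$ and that the correlation coefficient satisfies $|\rho|\le\beta/2$. With $r=1+2|\rho|/\beta$, for all $f,f'\ge0$,
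\[
\E f(\xi)f'(\xi')\le\|f(\xi)\|_r\,\|f'(\xi')\|_r~.
\]
\end{lemma}

\begin{lemma}\label{lem:step}
Take $c,K,\delta,\eta$ as in Lemma \ref{lem:two}. Let $s$ be large, $t=Ks$, $d=|S\cap(s,t]|$, and $0\le L\le\eta s/2$. If $X_{[s]}=x$ with $a(x)\in\cN_\delta$, then
\[
\PROB\left\{\imath_t\le L,\ \ \imath_s>K^{-c}L+d+10\log(t+1)\right\}\le\frac3t~.
\]
\end{lemma}

\begin{proof}
We may assume $n\ge t$. Write $Y_s=(G,O,Y_t)$, where $G$ consists of the parent lists of $(s,t]$ and $O$ of the $d$ colors observed there. Let $E=\{\imath_t\le L\}$ and
\[
f_y(z)=e^{\imath_t(z,y)}\IND\{\imath_t(z,y)\le L\}~,\qquad F(g,y)=\E[f_y(X_{[t]})\mid G=g]~.
\]
Then
\begin{equation}\label{eq:density}
\PROB\{E,\ G=g,\ Y_t=y\}=\PROB\{G=g\}\,Q_t(y)F(g,y)~.
\end{equation}
Multiplying by $F(g,y)$ and summing, we obtain, with $X,X'$ as in Lemma \ref{lem:two},
\[
\E[\IND_EF(G,Y_t)]=\E\Psi(X_{[t]},X'_{[t]})~,\qquad\text{where}\quad\Psi(z,z')=\sum_yQ_t(y)f_y(z)f_y(z')~.
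\]

By \eqref{eq:sym}, $\Psi(z,z')$ depends only on the empirical distribution of the pairs $(z_v,z'_v)$. Suppose that this distribution has the properties in Lemma \ref{lem:two}, and draw $t$ i.i.d.\ pairs $(\xi_i,\xi'_i)$ from it. They reproduce the same empirical distribution with probability at least $(t+1)^{-3}$, because it is the most likely of at most $(t+1)^3$ possibilities. Also, $\sum_zu_t(z)f_y(z)\le1$ and $f_y\le e^L$, so $\E f_y(\xi)^r\le(t+1)e^{(r-1)L}$, and likewise for $\xi'$. Lemma \ref{lem:hyper}, with $r-1\le K^{-c}/2$, now gives
\[
\Psi(z,z')\le(t+1)^3\,\E\Psi(\xi,\xi')\le(t+1)^5\exp(K^{-c}L)~.
\]
The remaining pairs contribute at most $e^{2L-\eta s}\le1$ to the expectation. Therefore
\[
\E[\IND_EF(G,Y_t)]\le B:=(t+1)^6\exp(K^{-c}L)~.
\]

Let $Q'(g,o,y)=\PROB\{G=g\}2^{-d}Q_t(y)$. Each of the following events has probability at most $1/t$.
\begin{itemize}
\item $E\cap\{F(G,Y_t)>tB\}$, by Markov's inequality.
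\item $E\cap\{F(G,Y_t)\le tB\}\cap\{P_s(Y_s|x)>2^dt^2B\,Q'(Y_s)\}$. Indeed, if a value $y'$ of $Y_s$ satisfies the last two conditions, then \eqref{eq:density} gives $\PROB\{E,Y_s=y'\}\le2^dtB\,Q'(y')\le P_s(y'|x)/t$.
\item $\{Q'(Y_s)>(t+1)^2Q_s(Y_s)\}$. This set of values has $Q_s$-measure at most $(t+1)^{-2}$ and is invariant under permutations of $[s]$. By \eqref{eq:sym}, its measure under $P_s(\cdot|x)$ is at most $s+1$ times as large.
\end{itemize}
On $E$, outside these three events, $e^{\imath_s}\le2^d(t+1)^4B$.
\end{proof}

\begin{proposition}\label{prop:decay}
Let $0<c<\gamma_2$ and suppose that $Z:=Z_c(S)\le1$. There are $C,\delta,s_0>0$, depending only on $k,p,c$, such that with $\Lambda_s=C(Zs^c+\log s)$, for all $s\ge s_0$ and every law of $X_{[s]}$,
\[
\PROB\left\{\imath_s>\Lambda_s\ \text{ and }\ a_t\in\cN_\delta\text{ for all }t\ge s\right\}\le\frac3s~.
\]
\end{proposition}

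\begin{proof}
Let $t_j=K^js$, $d_j=|S\cap(t_j,t_{j+1}]|$, and
\[
L_j=\sum_{i\ge j}K^{-c(i-j)}\left(d_i+10\log(t_{i+1}+1)\right)~.
\]
For $v\in(t_i,t_{i+1}]$ we have $K^{-c(i-j)}\le K^ct_j^cv^{-c}$. Hence $L_j\le C(Zt_j^c+\log t_j)$, and in particular $L_{j+1}\le\eta t_j/2$ when $s$ is large. For large $j$, $\imath_{t_j}=0\le L_j$. So if $\imath_s>L_0$, there is a $j$ with $\imath_{t_{j+1}}\le L_{j+1}$ and $\imath_{t_j}>L_j$. Apply Lemma \ref{lem:step} conditionally on $X_{[t_j]}$, and use $\sum_j3/t_{j+1}\le3/s$.
\end{proof}

\section{Is any rule better than majority voting?}\label{sec:majority}

\subsection{The error of the majority vote}\label{sec:upper}

We first prove the upper bounds in (i) and (ii). For any set $S'$ of non-root vertices, orthogonality of martingale differences gives
\begin{equation}\label{eq:vote}
\E\Big(\sum_{v\in S'}X_v-\sum_{v\in S'}\Phi(a_{v-1})\Big)^2\le|S'|~.
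\end{equation}
If $\lambda>1$, take $S'=S$. Since $|S|\to\infty$ and $\min S\to\infty$, the average color on $S$ tends to $a_\infty\ne0$ in probability. Thus the error of the vote tends to $\Rmaj$.

For $\lambda\le1$, note that for every $c\in(0,\gamma)$ there are integers $M=M_n\to\infty$ such that, for large $n$,
\begin{equation}\label{eq:block}
S':=S\cap(M,2M]\quad\text{has size}\quad m\ge M^c~.
\end{equation}
Otherwise, summing over dyadic intervals would keep $Z_{c'}(S)$ bounded along a subsequence for $c'\in(c,\gamma)$. We also use the following fact, proved in the Appendix.

\begin{lemma}\label{lem:escape}
If $1/2<\lambda'<\lambda\le1$, then $\liminf_tt^{1-\lambda'}\sigma a_t>0$ almost surely on $\{T=\infty\}$.
\end{lemma}

In regime (ii) we have $\gamma_1<1$, so $\lambda\ge\kappa>1/2$ and $\Rmaj<1/2$. If $\lambda\le1$, choose $\lambda'<\lambda$ and $c$ with $2(1-\lambda')<c<\gamma$, and vote over $S'$. As $mM^{\lambda'-1}/\sqrt m\to\infty$, Lemma \ref{lem:escape} and \eqref{eq:vote} show that the probability of erring with $T=\infty$ tends to zero. Given $T\le M$, the vote errs with probability $1/2$ (ties being broken at random). Finally, $\PROB\{M<T<\infty\}\to0$. So the error again tends to $\Rmaj$.

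\subsection{A general lower bound $(\gamma<\gamma_2)$}

We complete the proof of (ii) by showing that $\liminf R^*(n,p)>0$ whenever $\gamma<\gamma_2$. Take $c\in(\gamma,\gamma_2)$, and take $\delta\le(1-a_*)/2$ as in Proposition \ref{prop:decay}. By that proposition and the convergence of $a_t$, for every large fixed $t$ and all large $n$,
\begin{equation}\label{eq:half}
\PROB\{\imath_t\le\Lambda_t,\ a_t\in\cN_\delta\}\ge1/2~.
\end{equation}

Suppose that $R^*(n,p)\to0$ along a subsequence. For large $n$ we have $t<\min S$. Given $\sigma$, each choice of the parent lists and colors on $[t]$ with $\ell$ roots of color $\sigma$ has a positive probability that does not depend on $n$. Hence
\begin{equation}\label{eq:singular}
\TV\left(P_t(\cdot|z),P_t(\cdot|z')\right)\to1
\end{equation}
whenever $z$ has $\ell$ red roots and $z'$ has $k-\ell$ red roots. Here $\TV$ is the total variation distance. Now let $z,z'$ have the same average and differ in at least $2k$ places. A permutation moves to the roots $\ell$ places where $(z_v,z'_v)=(1,-1)$ and $k-\ell$ places where $(z_v,z'_v)=(-1,1)$. By \eqref{eq:sym}, \eqref{eq:singular} holds for this pair too.

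Among the colorings with a given average in $\cN_\delta$, one may greedily select at least $e^{\eta t}$ at mutual distance at least $2k$. By \eqref{eq:singular}, there are disjoint sets $E_z$, one for each selected $z$, with $P_t(E_z|z)\to1$. One of them has $Q_t(E_z)\le e^{-\eta t}$, and for this $z$,
\[
\PROB\{\imath_t\le\Lambda_t\mid X_{[t]}=z\}\le e^{\Lambda_t-\eta t}+o(1)~.
\]
By \eqref{eq:sym}, the left-hand side depends only on $a(z)$. Since $\Lambda_t\le Ct^c$, this contradicts \eqref{eq:half} for large $t$.

\subsection{The sparse regime $(\gamma<\min(\gamma_1,\gamma_2))$}

Proposition \ref{prop:decay} leaves room for $O(\log s)$ bits of information about $X_{[s]}$, which is enough to encode $a_s$. We must show that small changes of $a_s$ are not seen either. To do so, we follow a Fisher information forward in time and use Proposition \ref{prop:decay} to control the error terms.

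In this regime $\kappa<1$. Fix $c\in(\gamma,\min(\gamma_1,\gamma_2))$ and $\kappa'>\kappa$ with $c<2(1-\kappa')$. Then $Z=Z_c(S)\to0$, and we assume $Z\le1$. Fix $\delta$ so small that Proposition \ref{prop:decay} and \eqref{eq:stable} apply and $\Phi'<\kappa'$ on $\cN_\delta$.

The \emph{monotone coupling} of two colorings $X^-\le X^+$ uses the same graph and the same independent uniform variables $U_v$. In each coloring, $v$ is red if $U_v\le(1+\varphi)/2$, with $\varphi$ evaluated at the colors of its parents. If $D_t$ is the set of disagreements in $[t]$, then vertex $t+1$ joins it with conditional probability
\begin{equation}\label{eq:disagree}
\frac{\Phi(a_t^+)-\Phi(a_t^-)}2=r_t\frac{|D_t|}t~,
\end{equation}
where $r_t\le\lambda$ is a value of $\Phi'$ on $[a_t^-,a_t^+]$.

\begin{proposition}\label{prop:blind}
Let $s$ be large. If the colorings $x^-\le x^+$ of $[s]$ differ in at most $s^{\kappa'}$ places and $a(x^+)\in\cN_{\delta/16}$, then
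\[
\limsup_{n\to\infty}\TV\left(P_s(\cdot|x^-),P_s(\cdot|x^+)\right)\le Cs^{(\kappa'-1)/2}(\log s)^{3/2}~.
\]
\end{proposition}

\begin{proof}
Fix $h\in(-1,1)$, let $B_h$ be the law of a sign with mean $h$, and put $H=(1-h^2)^{-2}$. No constant below depends on $h$.

\medskip\noindent\emph{Step 1: partial colorings.}
A partial coloring of $[t]$ is a vector $z\in\{-1,1,*\}^t$. Let $V(z)$ be its set of stars and $N(z)=|V(z)|$. To \emph{fill} stars is to replace them by independent signs of law $B_h$. Write $P_t(\cdot|z)$ for the law of $Y_t$, and $\bar a(z)$ for the mean of $a_t$, when $X_{[t]}$ is a filling of $z$. For $u\in V(z)$, let $\partial_uP_t(\cdot|z)$ be half the difference between the laws obtained by setting $z_u=1$ and $z_u=-1$. By Bayes' formula,
\[
\zeta_u:=\frac{\partial_uP_t(Y_t|z)}{P_t(Y_t|z)}=\frac{\E[X_u\mid Y_t]-h}{1-h^2}~.
\]
For a probability measure $P$ and a signed measure $\dot P$, let $\mathcal I(P,\dot P)=\sum_y\dot P(y)^2/P(y)$. This functional is jointly convex, and $\|\dot P\|_1^2\le\mathcal I(P,\dot P)$. For weights $b=(b_u)_{u\in V(z)}$, set
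\[
\mathcal I_t(z,b)=\mathcal I\Big(P_t(\cdot|z),\sum_ub_u\partial_uP_t(\cdot|z)\Big)=\E\Big(\sum_ub_u\zeta_u\Big)^2~.
\]
Let $J_t(z)$ be its value at the constant weights $1/N(z)$. Then $J_t\le4H$ and $J_n=0$.

Call $z$ \emph{good} if $N(z)\ge\eta_0t$ and $\bar a(z)\in\cN_{\delta/4}$, where $\eta_0=c_03^{-k}/8$. For good $z$, Hoeffding's inequality shows that $a_t\in\cN_{\delta/2}$ except with probability $e^{-\eta t}$. By \eqref{eq:stable} and Proposition \ref{prop:decay}, $\PROB\{\imath_t>\Lambda_t\}\le4/t$ for large $t$. So the mutual information satisfies $I(X_{[t]};Y_t)\le\E\imath_t\le2\Lambda_t$. Pinsker's inequality and the independence of the filled stars give
\[
\sum_{u\in V(z)}\E\zeta_u^2\le2H\sum_{u\in V(z)}I(X_u;Y_t)\le4H\Lambda_t~.
\]
By \eqref{eq:sym}, the matrix $(\E\zeta_u\zeta_{u'})$ is invariant under permutations of $V(z)$. Hence constant vectors are eigenvectors, and on their orthogonal complement the matrix is a scalar, at most its trace divided by $N(z)-1$. It follows that for every real $b_0$,
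\begin{equation}\label{eq:split}
\mathcal I_t(z,b)\le\Big(\sum_ub_u\Big)^2J_t(z)+\frac{CH\Lambda_t}{t}\sum_u(b_u-b_0)^2~.
\end{equation}
The same proof applies if $z$ is obtained from a good partial coloring by changing or appending at most $k+1$ coordinates.

\medskip\noindent\emph{Step 2: adding one vertex.}
Given $z$ and the parent list $\pi$ of $v=t+1$, let $A$ be the set of starred parents. We construct a random partial coloring $z'$ of $[t+1]$ and a weight $w\in[0,6k/c_0]$. The coloring $z'$ agrees with $z$ outside $A\cup\{v\}$ and has at most one star in $A\cup\{v\}$. If it has none there, then $w=0$.

Suppose first that $v\notin S$. Let $\nu$ be the law of $(X_A,X_v)$ and $\dot\nu$ its derivative in $h$. Put $\dot B=(\delta_1-\delta_{-1})/2$. Consider the contribution of $u\in A$ to $\dot\nu$, with the colors on $A\setminus\{u\}$ fixed. Let $\varphi_+\ge\varphi_-$ be the means of $X_v$ when $X_u=1$ and $X_u=-1$. On the coordinates $(u,v)$ the contribution is
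\[
\tfrac12\left(\delta_1\otimes B_{\varphi_+}-\delta_{-1}\otimes B_{\varphi_-}\right)=\dot B\otimes B_{\varphi_-}+\frac{\varphi_+-\varphi_-}2\,\delta_1\otimes\dot B~.
\]
We use this form if $h\ge0$. If $h<0$, we use the equally valid form with $B_{\varphi_+}$ and $\delta_{-1}$ in place of $B_{\varphi_-}$ and $\delta_1$ on the right. In either case, replacing $\dot B$ by $B_h$ on the right gives a measure whose mass at $(x_u,x_v)$ is at most $3B_h(x_u)$.

For a partial coloring $e$ of $A\cup\{v\}$ with exactly one star, let $\nu_e$ be the law of its filling and $\dot\nu_e$ the derivative of $\nu_e$ in $h$. Averaging over the colors on $A\setminus\{u\}$ and summing over $u$, we have found numbers $j_e\ge0$ with
\[
\dot\nu=\sum_ej_e\dot\nu_e~,\qquad\sum_ej_e\nu_e\le\frac{3k}{c_0}\,\nu~,\qquad\sum_ej_e=|A|+\frac{d}{dh}\E[X_v\mid z,\pi]~.
\]
Also, $\nu\ge c_0B_h^{\otimes(A\cup\{v\})}$. With $w_0=6k/c_0$, we may therefore generate $\nu$ as the following mixture.
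\begin{itemize}
\item With probability $c_0/2$, fill $A$, put a star at $v$, and set $w=0$. We then call $v$ \emph{marked}. This probability does not depend on $z$ or $\pi$.
\item For each $e$, with probability $j_e/w_0$, use $e$ and set $w=w_0$.
\item Otherwise, color $A\cup\{v\}$ according to the remaining mass of $\nu$, and set $w=0$.
\end{itemize}
Let $b$ be equal to $1$ on $V(z)\setminus A$ and to $w$ at the star in $A\cup\{v\}$, if there is one. Averaging also over $\pi$, the construction gives
\[
\Big(P_t(\cdot|z),\sum_{u\in V(z)}\partial_uP_t(\cdot|z)\Big)=\E\Big[\delta_\pi\otimes\Big(P_{t+1}(\cdot|z'),\sum_{u\in V(z')}b_u\partial_uP_{t+1}(\cdot|z')\Big)\Big]~.
\]

If $v\in S$, we simply draw the colors on $A\cup\{v\}$ from $\nu$ and set $w=0$. The last identity then holds with $\delta_{(\pi,X_v)}$ in place of $\delta_\pi$ and with an additional term $\psi P_{t+1}(\cdot|z')$ in the derivative, where $\psi=\sum_{u\in A}(X_u-h)/(1-h^2)$. Since each $\partial_uP_{t+1}$ has total mass zero, this term adds exactly $\psi^2\le4k^2H$ to $\mathcal I$.

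Let $\rho=1+(w-|A|)/N(z)$. For good $z$, convexity and \eqref{eq:split} with $b_0=1$ give, after division by $N(z)^2$,
\begin{equation}\label{eq:recursion}
J_t(z)\le\E\left[\rho^2J_{t+1}(z')\right]+CH\left(\frac{\Lambda_t}{t^3}+\frac{\IND\{t+1\in S\}}{t^2}\right)~.
\end{equation}
In both cases, for good $z$ and large $t$,
\[
\E[w-|A|]\le\frac d{dh}\E[\Phi(a_t)\mid z]\le\kappa'\frac{N(z)}t~,
\]
because $\max_{\cN_\delta}\Phi'<\kappa'$ and $a_t\in\cN_{\delta/2}$ except with probability $e^{-\eta t}$. Consequently,
\begin{equation}\label{eq:growth}
\E\rho^2\le1+\frac{2\kappa'}t+\frac C{t^2}\qquad\text{and}\qquad|\rho-1|\le\frac Ct~.
\end{equation}

\medskip\noindent\emph{Step 3: interpolation.}
Take $n$ so large that $\min S>2s$. Run the monotone coupling from $x^\pm$ until time $2s$. Let $G$ consist of the parent lists used, and let $D=D_{2s}$. By \eqref{eq:disagree}, $\E[|D_t|(|D_t|+1)]$ grows by a factor of at most $1+2\lambda/t$ at each step. Hence $\E|D|^2\le Cs^{2\kappa'}$.

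Let $\mathbf P_h$ be the law of $(G,Y_{2s})$ when $D$ is recolored with independent signs of law $B_h$, while the rest of $[2s]$ keeps its common colors. Then $\mathbf P_{\pm1}=P_s(\cdot|x^\pm)$.

We now represent $\mathbf P_h$ and its derivative, at our fixed $h$, using many stars. Consider the vertices of $(s,2s]$ that have no child in $[2s]$. Given $G$ and the colors of the other vertices, their pairs $(X_v^-,X_v^+)$ are independent. Each pair takes each of the values $(1,1)$ and $(-1,-1)$ with probability at least $c_0$. Without changing the law of $(G,X^-,X^+)$, we may thus mark these vertices independently with probability $c_0/2$, give each marked vertex a common color of law $B_h$, and draw the other pairs from the remaining mass.

Let $z_{2s}$ have stars on $D$ and at the marked vertices, and the common colors elsewhere. Averaging over the colors of the marked vertices,
\begin{equation}\label{eq:derivative}
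\frac{d\mathbf P_h}{dh}=\E\Big[\delta_G\otimes\sum_{u\in D}\partial_uP_{2s}(\cdot|z_{2s})\Big]~.
\end{equation}

\medskip\noindent\emph{Step 4: iterating the recursion.}
Starting from $z_{2s}$, repeat Step 2 to get a Markov chain $(z_t)_{2s\le t\le n}$ with factors $\rho_t$. Let $\tau=2s$ if $\bar a(z_{2s})\notin\cN_{\delta/8}$. Otherwise, let $\tau$ be the first time at which $z_t$ is not good ($\tau=\infty$ if there is none). We claim that
\begin{equation}\label{eq:tau}
\PROB\{\tau=t\}\le e^{-\eta t}\qquad(2s\le t\le n)~.
\end{equation}

First, $N(z_t)$ is at least the number of marked vertices in $(t/2,t]\setminus S$ with no child in $[t]$. The marks can be taken to be independent coins, independent of the graph. A vertex $v>t/2$ has no child in $[t]$ with probability $((v-1)/(t-1))^k\ge3^{-k}$, and $|S\cap[t]|\le t^c$. By the bounded differences inequality, $\PROB\{N(z_t)<\eta_0t\}\le e^{-\eta t}$.

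Second, by Lemma \ref{lem:ode}, $a^+_{2s}$ and $a^-_{2s}$ are within $\delta/100$ of one point of $\cN_{\delta/16}$, except with probability $e^{-\eta s}$. Hoeffding's inequality for the marked vertices then gives $\PROB\{\bar a(z_{2s})\notin\cN_{\delta/8}\}\le e^{-\eta s}$.

Third, $t\bar a(z_t)$ has bounded increments, of conditional mean $\E[\Phi(a_t)\mid z_t]=\Phi(\bar a(z_t))+O(t^{-1/2})$. So \eqref{eq:stable} applies to $\bar a(z_t)$, with $\delta/4$ in place of $\delta$. This proves \eqref{eq:tau}.

Let $\Pi_t=\prod_{j=2s}^{t-1}\rho_j^2$. By \eqref{eq:growth}, $\E[\Pi_t;\tau>t]\le C(t/s)^{2\kappa'}$, and $\Pi_t\le t^C$ on $\{\tau\ge t\}$. Iterate \eqref{eq:recursion} until time $\min(\tau,n)$, using $J_\tau\le4H$ and $J_n=0$. Since $c<2-2\kappa'$, we get
\begin{align*}
s^{2\kappa'}\,\E[J_{2s}(z_{2s});\tau>2s]
&\le CH\sum_{t\ge2s}\left(t^{2\kappa'-3}\Lambda_t+t^{2\kappa'-2}\IND\{t+1\in S\}+t^Ce^{-\eta t}\right)\\
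&\le CH\left(Z+s^{2\kappa'-2}\log s\right)~.
\end{align*}
Now use \eqref{eq:derivative}, then \eqref{eq:split} with $b=\IND_D$ and $b_0=0$, and then the Cauchy--Schwarz inequality:
\begin{align*}
\left\|\frac{d\mathbf P_h}{dh}\right\|_1
&\le\E\left[\sqrt{\mathcal I_{2s}(z_{2s},\IND_D)};\ \tau>2s\right]+2s\,\PROB\{\tau=2s\}\\
&\le\frac C{1-h^2}\left(Z+s^{2\kappa'-2}\log s+s^{\kappa'-1}\Lambda_{2s}\right)^{1/2}~.
\end{align*}
Integrating over $|h|\le1-s^{-2}$ costs a factor $O(\log s)$. As $|D|\le2s$, the two remaining intervals contribute at most $2/s$ to the total variation distance. Finally, let $n\to\infty$, so that $Z\to0$.
\end{proof}

We can now prove (i). Let $P^\pm$ be the law of the observation given $\sigma=\pm1$, so that $R^*(n,p)=(1-\TV(P^+,P^-))/2$. Since $\ell>k/2$, the two initial colorings can be coupled so that $X^-\le X^+$. Continue with the monotone coupling. For $s<\min S$, convexity gives
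\[
\TV(P^+,P^-)\le\E\,\TV\left(P_s(\cdot|X^+_{[s]}),P_s(\cdot|X^-_{[s]})\right)~.
\]
By \eqref{eq:disagree}, $|D_t|/\prod_{k\le j<t}(1+r_j/j)$ is a nonnegative martingale, and hence is almost surely bounded. On the event $\{a_\infty^+=a_\infty^-\}$ we have $r_t\to\kappa$, so $|D_t|\le t^{\kappa+o(1)}$. On this event the hypotheses of Proposition \ref{prop:blind} therefore hold for all large $s$. Letting first $n$ and then $s$ tend to infinity,
\[
\limsup_{n\to\infty}\TV(P^+,P^-)\le\PROB\{a_\infty^+\ne a_\infty^-\}~.
\]
If $\lambda<1$, the right-hand side is zero. If $\lambda>1$, it equals $\PROB\{a_\infty^+>0\}-\PROB\{a_\infty^->0\}=1-2\Rmaj$. Together with Section \ref{sec:upper}, this proves (i).

\section{Recovering the roots $(\gamma>\gamma_2)$}\label{sec:recovery}

Choose $c\in(1-\mu,\gamma)$, and take $M,S',m$ as in \eqref{eq:block}. Choose $\mu'\in(\mu,2\mu)$ and $\epsilon\in(0,1)$ so that
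\begin{equation}\label{eq:choice}
c-1+(1-\epsilon)(2\mu-\mu')>0~,
\end{equation}
and put $t=\lfloor M^\epsilon\rfloor$. Let $A_{vu}$ be the indicator that $u$ is a parent of $v$, and let $\bar A_{vu}=\theta\left(A_{vu}-k/(v-1)\right)$.

Set $w_v=X_v$ for $v\in S'$ and $w_v=0$ for the other $v>M$. For $u=M,M-1,\dots,t+1$, and then for each root $r$, define
\[
w_u=\sum_{v>u}\bar A_{vu}w_v~,\qquad W_r=\sum_{t<v\le Kt}(v/t)^\mu\bar A_{vr}w_v~,
\]
where $K\ge2$ is a fixed integer. Each $W_r$ is a linear combination of observed colors. Keeping a running sum of $w_v/(v-1)$, one computes them all in $O(n)$ operations. We prove that
\begin{equation}\label{eq:goal}
\limsup_{n\to\infty}\PROB\{\mathrm{sign}(W_r)\ne X_r\}\le\frac C{\log K}~,
\end{equation}
with $C$ independent of $K$. Letting $K$ grow slowly enough with $n$ then proves (iii).

\subsection{The graph given the colors}

Condition on the entire color sequence $(X_v)_{v\ge1}$, and assume that $a_v\to a_\infty$. All expectations in the rest of this section are conditional. Terms $o(1)$ refer to $n\to\infty$ and are uniform in the vertices involved. They may depend on the colors and on $K$, while the constants $C$ do not. By Fatou's lemma, it suffices to prove \eqref{eq:goal} conditionally.

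Let $\chi_v=(X_v-a_\infty)/\sqrt{1-a_*^2}$. It has the sign of $X_v$, and $|\chi_v|$ is bounded above and below by positive constants. The Ces\`aro limits of $\chi_v$ and $\chi_v^2$ are $0$ and $1$. We use this through the following lemma, proved in the Appendix.

\begin{lemma}\label{lem:abel}
Let $(f_j)$ have Ces\`aro limit $0$. As $u\to\infty$, uniformly in $v>u$ and in nonnegative nonincreasing sequences $(h_j)$,
\[
\sum_{u<j\le v}\frac{f_jh_j}j=o\Big(h_u+\sum_{u<j\le v}\frac{h_j}j\Big)~.
\]
\end{lemma}

Given the colors, the lists $\pi_v$ are independent, each with density at most $1/c_0$ with respect to the uniform law. Bayes' formula and \eqref{eq:linear} give, with $a=a_{v-1}$,
\[
(v-1)\,\PROB\{\pi_{v,1}=u\}=1+\frac{\Phi'(a)}k\cdot\frac{(X_u-a)(X_v-\Phi(a))}{1-\Phi(a)^2}\ \ge\ c_0~.
\]
Moreover, $\E A_{vu}=k\,\PROB\{\pi_{v,1}=u\}+O(v^{-2})$. Write $e_{vu}=\E\bar A_{vu}$ and $\xi_{vu}=\bar A_{vu}-e_{vu}$. For $v>t$ and $u<v$,
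\begin{equation}\label{eq:edges}
e_{vu}=(1+o(1))\frac{\mu\chi_u\chi_v}v~,\qquad\E\xi_{vu}^2=(1+o(1))\frac\mu v(1+\theta\chi_u\chi_v)~,
\end{equation}
and $1+\theta\chi_u\chi_v\ge c_0$. Since a vertex has at most $k$ parents, for all real numbers $b_j$,
\begin{equation}\label{eq:row}
\E\Big(\sum_{j<v}b_j\xi_{vj}\Big)^2\le\frac Cv\sum_{j<v}b_j^2~.
\end{equation}

\subsection{The mean}

As $w_v$ is independent of $\pi_v$, we have $\E w_u=\sum_{v>u}e_{vu}\E w_v$. By backward induction, $\chi_v\E w_v\ge0$, so the terms of this sum have the same sign. Hence
\[
\E w_u=(1+o(1))\chi_ug_u~,\qquad\text{where}\quad g_u=\mu\sum_{v>u}\frac{\chi_v\E w_v}v~.
\]
The sequence $g_u$ is nonincreasing, $g_M$ is of order $m/M$, and $g_{u-1}=g_u\left(1+(1+o(1))\mu\chi_u^2/u\right)$. Lemma \ref{lem:abel}, applied to $\chi_j^2-1$, yields
\begin{equation}\label{eq:g}
\frac{g_u}{g_v}=(1+o(1))\left(\frac vu\right)^{\mu+o(1)}\qquad(t\le u\le v\le M)~.
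\end{equation}
In particular,
\begin{equation}\label{eq:mean}
\E W_r=(1+o(1))\,\mu\chi_rg_t\sum_{t<v\le Kt}\frac{\chi_v^2}v=(1+o(1))\,\mu\chi_rg_t\log K~.
\end{equation}

\subsection{The variance}

Let $\Gamma_{uu}=1$. For $t<u<j\le M$, let $\Gamma_{ju}$ be the sum of the products $e_{j_0j_1}\cdots e_{j_{l-1}j_l}$ over all sequences $j=j_0>\dots>j_l=u$. By \eqref{eq:edges}, Lemma \ref{lem:abel}, and $\mu\le1/3$, for large $n$,
\begin{equation}\label{eq:green}
|\Gamma_{ju}|\le\frac Cj\prod_{u<i<j}\left(1+(1+o(1))\frac{\mu\chi_i^2}i\right)\le\frac Cj\left(\frac ju\right)^{2/5}~,\qquad\text{so}\quad\sum_{j>u}\Gamma_{ju}^2\le\frac Cu~.
\end{equation}
Iterating the identity $w_u-\E w_u=\sum_{v>u}\xi_{vu}w_v+\sum_{u<v\le M}e_{vu}(w_v-\E w_v)$, we obtain
\begin{equation}\label{eq:fluct}
w_u-\E w_u=\sum_{v>u}w_v\sum_{u\le j<v,\ j\le M}\xi_{vj}\Gamma_{ju}~.
\end{equation}
The inner sum is centered and depends only on $\pi_v$, while $w_v$ depends only on later lists. So the terms of the outer sum are orthogonal. By \eqref{eq:row} and \eqref{eq:green}, the part of the inner sum with $j>u$ has second moment $O(1/(uv))$, which is negligible compared with $\E\xi_{vu}^2$. Thus $q_u=\E w_u^2$ satisfies
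\[
q_u\le Cg_u^2+C\frac mM+(1+o(1))\sum_{u<v\le M}\frac\mu v(1+\theta\chi_u\chi_v)\,q_v~.
\]

Let $h_u=g_u^2+(m/M)(M/u)^{\mu'}$, a nonincreasing sequence. By \eqref{eq:g} and Lemma \ref{lem:abel}, applied to $\chi_j$,
\[
\sum_{u<v\le M}\frac\mu v(1+\theta\chi_u\chi_v)\,h_v\le\left(\max\left(\frac12,\frac\mu{\mu'}\right)+o(1)\right)h_u~.
\]
The maximum is less than one, so backward induction gives $q_u\le Ch_u$ for $t<u\le M$. For $t\le u\le Kt$, the ratio of the first term of $h_u$ to the second is at least $(m/M)(M/u)^{2\mu-\mu'-o(1)}$, which tends to infinity by \eqref{eq:choice}. We conclude that, for large $n$,
\begin{equation}\label{eq:q}
q_u\le Cg_u^2\quad(t<u\le Kt)~,\qquad\sum_{v>t}\frac{q_v}v\le Ch_t\le Cg_t^2~.
\end{equation}

Finally, write
\[
W_r-\E W_r=\sum_{t<v\le Kt}(v/t)^\mu\xi_{vr}w_v+\sum_{t<u\le Kt}(u/t)^\mu e_{ur}(w_u-\E w_u)~.
\]
The first sum has orthogonal terms. By \eqref{eq:edges}, \eqref{eq:g} and \eqref{eq:q}, its second moment is at most $Cg_t^2\log K$. By \eqref{eq:fluct}, the second sum equals $\sum_{v>t}w_v\sum_{t<j<v,\,j\le M}\xi_{vj}b_j$, where
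\[
b_j=\sum_{t<u\le\min(j,Kt)}(u/t)^\mu e_{ur}\Gamma_{ju}~.
\]
By \eqref{eq:green}, $|b_j|\le C_Kj^{-1}(j/t)^{2/5}$, and so $\sum_jb_j^2\le C_K/t$, with constants $C_K$ depending on $K$. By \eqref{eq:row} and \eqref{eq:q}, the second sum has second moment $o(g_t^2)$.

Hence $\mathrm{Var}(W_r)\le Cg_t^2\log K$ for large $n$. Since $\chi_r$ has the sign of $X_r$, Chebyshev's inequality and \eqref{eq:mean} give \eqref{eq:goal}. All three parts of Theorem \ref{thm:main} are now proved.

\section{Concluding remarks}

Three questions are not settled here. First, we do not treat $\gamma=\gamma_1$ or $\gamma=\gamma_2$. For $\lambda\ne1$ it is natural to expect a criterion in terms of $Z_{\gamma_1}(S)$ and $Z_{\gamma_2}(S)$.

Second, we do not know the limit of the optimal error in regime (ii). Counting colors then reveals the size of the fluctuation of $a_t$ as well as its sign, and this may be useful in combination with the early part of the graph.

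Third, the rule of Section \ref{sec:recovery} uses the arrival order. In the unlabelled model of \cite{BDL}, we conjecture that a uniform sample of dimension $\gamma>\gamma_2$ gives the same limiting optimal error as observing every color.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:ode}]
For any $\epsilon'>0$, the maximal form of the Azuma--Hoeffding inequality shows that all partial sums of $\sum_{s<t\le Ks}\xi_t/t$ have norm at most $\epsilon'$, except with probability $e^{-\eta s}$. The flow, sampled at times $\log(t/s)$, satisfies the same recursion with $\xi=0$. By the discrete Gronwall inequality, its distance from $\omega_t$ is then at most $K^C(\epsilon'+o(1))$. Take $\epsilon'$ small.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hyper}]
Let $t=1$ and normalize so that $\E f=\E f'=1$. Then $f,f'\le1/\beta$. Since $1\le r\le2$, the second derivative of $x^r$ on $(0,1/\beta]$ is at least $(r-1)\beta=2|\rho|$. Thus $\|f\|_r^2\ge\E f^r\ge1+|\rho|\,\mathrm{Var}f$, and likewise for $f'$. Functions of one sign are affine, so
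\[
\E ff'\le1+|\rho|\sqrt{\mathrm{Var}f\,\mathrm{Var}f'}\le\sqrt{(1+|\rho|\,\mathrm{Var}f)(1+|\rho|\,\mathrm{Var}f')}\le\|f\|_r\|f'\|_r~.
\]
For general $t$, condition on the last pair and apply the induction hypothesis. Then apply the case $t=1$ to the two conditional norms.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:escape}]
Similar martingale arguments are used for trees in \cite{AHS,KSW}. Take $\sigma=1$ and let $\Delta_t=ta_t$. Then $\Delta_{t+1}=\Delta_t+\Phi(a_t)+\xi_{t+1}$, where the $\xi_t$ are bounded martingale differences with conditional variances in $[c_0,1]$. On $\{T=\infty\}$ the drift is nonnegative, so $\limsup\Delta_t/\sqrt t=\infty$ by the law of the iterated logarithm for martingales.

Choose $\delta>0$ with $\Phi(a)\ge\lambda'a$ on $[0,\delta]$. Let $b_t=\prod_{j<t}(1+\lambda'/j)$, which is of order $t^{\lambda'}$. Let $\tau$ be the first time $t\ge s$ with $\Delta_t\ge L\sqrt t$. On the event that $T=\infty$ and $a_t\le\delta$ for all $t\ge s$, the time $\tau$ is almost surely finite, and
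\[
\frac{\Delta_t}{b_t}\ge\frac{L\sqrt\tau}{b_\tau}+\sum_{j=\tau+1}^t\frac{\xi_j}{b_j}\qquad(t\ge\tau)~.
\]
As $\lambda'>1/2$, the sum has conditional variance at most $C\tau/b_\tau^2$. By Doob's inequality, the probability that its absolute value ever exceeds $L\sqrt\tau/(2b_\tau)$ is at most $C/L^2$. Since $a_t\to0$ almost surely, the claim follows on letting $s,L\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:abel}]
Let $F_j=\sum_{i\le j}f_i=o(j)$. Summation by parts turns the sum into
\[
\frac{F_vh_v}v-\frac{F_uh_{u+1}}{u+1}+\sum_{u<j<v}F_j\left(\frac{h_j}j-\frac{h_{j+1}}{j+1}\right)~.
\]
The differences in parentheses are nonnegative, and their sum with weights $j$ is at most $h_u+\sum_{u<j\le v}h_j/j$.
\end{proof}

\end{document}
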